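# ON TESTING AND ADAPTING TO ERROR SYMMETRY IN THE REPEATED MEASUREMENTS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether data can justify the symmetry assumption often imposed on the errors in deconvolution from two repeated measurements. We construct a test of symmetry that has correct level in finite samples for every distribution of the latent variable. For ordinary smooth errors of order $\beta>1$, with bounded variances and a bounded phase derivative, it attains the minimax $L_2$-separation rate $n^{-(2\beta-1)/(8\beta+2)}$ without knowledge of $\beta$. For these errors and latent densities of Fourier smoothness $s<\beta$, symmetry improves the uniform convergence rate by a power of $n$. An estimator can obtain such a gain without assuming symmetry, and the exact price is a factor of order $(\log n)^{s/(4\beta+1)}$ in its worst-case risk. A confidence band cannot: reporting a faster-shrinking band whenever a level $\alpha$ test accepts symmetry leaves worst-case asymptotic coverage of at most $\alpha$, whichever test is used. Finally, we obtain our faster rate under a condition weaker than symmetry, which gamma and asymmetric Laplace errors satisfy.

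## 1. Introduction

This paper determines what can be learned about symmetry of the errors in the classical measurement error model with two measurements, and how far this knowledge can be used to estimate the latent density. There are two standard approaches to this model. If the errors are symmetric, their characteristic function is recovered from the differences of the measurements (Horowitz and Markatou, 1996; Delaigle, Hall and Meister, 2008), and Kato and Sasaki (2018) provide confidence bands. Without symmetry, one uses Kotlarski's (1967) identity, as in Li and Vuong (1998), Bonhomme and Robin (2010), Comte and Kappus (2015), and Chen and Zhang (2025). Confidence bands for this case were proposed by Kato, Sasaki and Ura (2021) and Kurisu and Otsu (2022, hereafter KO).

In their introduction, KO suggest connecting the two approaches. One would first use a method that allows asymmetry to assess symmetry or another shape restriction, and then switch to a more efficient method that imposes it. This suggestion raises three questions. How well can symmetry be tested? Can an estimator benefit from the switch? Can a confidence band? We answer all three, with matching upper and lower bounds, for ordinary smooth errors of order $\beta>1$ under bounds on the variances and on the derivative of the error phase.

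First, symmetry can be tested with correct level in finite samples. Pairing different individuals produces signs that are fair coin tosses under the null hypothesis, whatever the latent distribution. The resulting test attains the minimax separation rate for every $\beta>1$. This rate equals the minimax rate for estimating the whole error density, whereas $L_2$-testing is usually easier than estimation by a power of $n$ (Ingster and Suslina, 2003; Butucea, 2007).

Second, let the latent density have smoothness $s<\beta$, measured by the tail of its Fourier transform. The minimax uniform rate without symmetry is then $n^{-s/(4\beta+1)}$, and symmetry allows an improvement by a power of $n$. We show that an improvement by a factor $A$ at symmetric errors costs exactly a factor of order $(\log eA)^{s/(4\beta+1)}$ in worst-case risk, for all $A$ up to an explicit polynomial order.

Third, in the same setting, a band that is uniformly valid without symmetry cannot improve on the width $n^{-s/(4\beta+1)}$, even when the true errors are, say, Laplace. A faster-shrinking band reported after a 5% pretest has worst-case asymptotic coverage of at most 5%. When $\beta>3/2$, the lower bounds persist with any fixed number of measurements.

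Shorter bands thus require an assumption that the data cannot confirm. Our last result shows that this assumption can be much weaker than symmetry: it suffices that the error phase approaches an affine function at rate $u^{-1/2}$.

Several ingredients come from earlier work. The link between symmetry and the regression of a sum on a difference is classical (see Kagan, Linnik and Rao, 1973). Our formula for the phase is a version of Kotlarski's identity based on the differenced data, as in Evdokimov and White (2012). Galvao *et al.* (2013) test for skewness of error components using moments. The logarithmic price of adaptation goes back to Lepski (1990) and Brown and Low (1996). We use the testing arguments of Low (1997) and Hoffmann and Nickl (2011) for confidence sets, and the general danger of inference after pretesting is discussed by Leeb and Pötscher (2005). To our knowledge, the pairing test, the alternatives in Lemma 1, and the resulting sharp bounds for testing and adapting to symmetry are new.

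Section 2 presents the test and the alternatives behind all our lower bounds. Section 3 applies them to convergence rates (Section 3.1), confidence bands (Section 3.2), and a substitute for symmetry (Section 3.3). Proofs are in Appendix A.

**Notation.** Let $\mathrm i=\sqrt{-1}$, $a\wedge b=\min\{a,b\}$ and $\langle u\rangle=1+|u|$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the fixed quantities in the assumptions, and $a\sim b$ if also $b\lesssim a$. Unless stated otherwise, bounds hold for all sufficiently large $n$.

## 2. Testing symmetry

### 2.1. Setup and test

We observe an i.i.d. sample $\{Y_{1,j},Y_{2,j}\}_{j=1}^n$ from
$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2. \tag{1}$$

**Assumption M.** *The errors $\epsilon_1,\epsilon_2$ are independent copies of $\epsilon$ and are independent of $X$. The variable $\epsilon$ has mean zero, a density $f_\epsilon$, and a characteristic function $\varphi_\epsilon$ without zeros. Each of $E[X^2]$, $E[\epsilon^2]$ and $\sup f_\epsilon$ is at most $B$.*

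Write $\varphi_\epsilon=\sqrt M e^{\mathrm i\theta}$, where $M=|\varphi_\epsilon|^2$ and the phase $\theta$ is continuous with $\theta(0)=0$. Symmetry is equivalent to $\theta\equiv0$. We measure asymmetry by
$$\mathcal A^2=\int\{f_\epsilon(x)-f_\epsilon(-x)\}^2dx=\frac4\pi\int_0^\infty M(u)\sin^2\theta(u)\,du. \tag{2}$$

Let $S=(Y_1+Y_2)/2$ and $D=Y_1-Y_2$. Independence gives $E[(\epsilon_1+\epsilon_2)e^{\mathrm iuD}]/2=\operatorname{Im}\{\varphi_\epsilon'(u)\overline{\varphi_\epsilon(u)}\}$. Hence
$$E[\cos uD]=M(u),\qquad \operatorname{Cov}(S,\cos uD)=M(u)\theta'(u). \tag{3}$$

Put $N=\lfloor n/4\rfloor$ and $t_N=N^{-1/2}\log N$. We estimate $M$ and choose a frequency cutoff by
$$\hat M(u)=\frac1N\sum_{j=2N+1}^{3N}\cos uD_j,\qquad 
\hat U=\inf\Big\{u\ge0:\hat M(u)\le t_N\ \text{ or }\int_0^u\hat M^{-2}\ge N\Big\}.$$
For $j\le N$, pair individual $j$ with individual $N+j$, and set
$$R_j=S_j-S_{N+j},\qquad W_j(u)=\int_0^u\frac{\cos vD_j-\cos vD_{N+j}}{2\hat M(v)}\,dv.$$
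The last quarter of the sample is reserved for Section 3. For $\xi\in\{-1,1\}^N$, define
$$\hat\theta^\xi(u)=\frac1N\sum_{j=1}^N\xi_jR_jW_j(u),\qquad T(\xi)=\int_0^{\hat U}\hat M(u)\hat\theta^\xi(u)^2du.$$
We write $\hat\theta$ and $T$ when all signs are $+1$. By (3), $\hat\theta$ estimates $\theta$. Our test rejects symmetry at level $\alpha\in(0,1)$ if
$$\hat p:=2^{-N}\#\{\xi:T(\xi)\ge T\}\le\alpha.$$

**Theorem 1.** *[Level and consistency]*

**(i):** *Suppose only that $X$ is independent of $(\epsilon_1,\epsilon_2)$ and that $(\epsilon_1-c,\epsilon_2-c)$ has the same distribution as $(c-\epsilon_1,c-\epsilon_2)$ for some $c$. Then $\Pr\{\hat p\le\alpha\}\le\alpha$ for every $n\ge8$.*

**(ii):** *In any fixed model satisfying Assumption M with asymmetric $\epsilon$, we have $\Pr\{\hat p\le\alpha\}\to1$.*

**Remark 1.** Part (i) needs no moments or densities, and it allows the two errors to be dependent and differently distributed. The pairing is what removes the unknown distribution of $X$, because the difference of two independent copies of $X$ is always symmetric.

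### 2.2. Ordinary smooth case

**Assumption OS.** *For some $\beta>1$ and all $u$,*
$$B^{-1}\le\langle u\rangle^\beta|\varphi_\epsilon(u)|\le B,\qquad|\theta'(u)|\le B.$$

Our lower bounds hold at any prescribed symmetric error density that also satisfies the following condition.

**Condition R($\gamma$).** *The density $f$ is positive and $\log f$ is uniformly continuous. For some $\kappa>0$, we have $f(x)\gtrsim e^{-2\kappa|x|}$ and $\int e^{\kappa|x|}f(x)dx<\infty$, and the characteristic function satisfies $|\varphi_f(z)|\lesssim\langle z\rangle^{-\gamma}$ for $|\operatorname{Im}z|\le\kappa$.*

For $\gamma>1$, the density with characteristic function $(1+u^2)^{-\gamma/2}$ is continuous, positive, and asymptotic to a multiple of $|x|^{\gamma/2-1}e^{-|x|}$. It therefore satisfies R($\gamma$) with $\kappa=3/4$. The case $\gamma=2$ is the Laplace density, and the condition is preserved by rescaling.

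From now on, $f^\circ$ is any fixed symmetric error density satisfying Assumptions M and OS and Condition R($\beta$). In all lower bounds, $B$ is taken large enough, depending on $\beta$, $f^\circ$ and the index $s$ introduced in Section 3. Let
$$\rho_n=n^{-\frac{2\beta-1}{8\beta+2}}.$$

**Theorem 2.** *[Optimality] Consider the class of models satisfying Assumptions M and OS, and fix $\alpha,\delta\in(0,1)$.*

**(i):** *There is $C$ such that $\Pr\{\hat p\le\alpha\}\ge1-\delta$ in every model with $\mathcal A\ge C\rho_n$.*

**(ii):** *There is $c>0$ such that any test of level $\alpha$ for the hypothesis $f_\epsilon=f^\circ$ has power at most $\alpha+\delta$ in some model with $\mathcal A\ge c\rho_n$.*

**(iii):** *Over the same class, $\inf_{\hat f_\epsilon}\sup E\|\hat f_\epsilon-f_\epsilon\|_2\sim\rho_n$.*

**Remark 2.** The test uses neither $\beta$ nor $B$, so adaptation to the error smoothness has no cost in the rate. The cutoff is chosen from the $|D_j|$, which the sign changes leave fixed.

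### 2.3. Supersmooth case

**Assumption SS.** *For some $\beta_0\in\mathbb R$ and $\varrho,\mu,\delta_1>0$, and all $u$,*
$$B^{-1}\le\langle u\rangle^{\beta_0}e^{|u|^\varrho/\mu}|\varphi_\epsilon(u)|\le B,\qquad|\theta'(u)|\le B\langle u\rangle^{\delta_1}.$$

**Theorem 3.** *Fix $\alpha\in(0,1)$. There is $C$ such that $\Pr\{\hat p\le\alpha\}\to1$ uniformly over the models that satisfy Assumptions M and SS and have $\mathcal A\ge n^{-1/4}(\log n)^C$.*

Thus the same test detects polynomially small asymmetry of supersmooth errors. We do not claim optimality in this case.

### 2.4. Least favorable alternatives

Our alternatives move phase from $X$ to $\epsilon$ and leave both moduli unchanged. For a positive integer $q$, let
$$G(x)=c_q\int_0^x\sin^{2q}(y/2)\,dy,$$
with $c_q$ chosen so that $G(2\pi)=\pi$. This odd entire function is a smooth staircase, flat at every multiple of $2\pi$. The next lemma allows $J\ge2$ measurements $X+\epsilon_1,\dots,X+\epsilon_J$ with i.i.d. errors.

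**Lemma 1.** *Let $f$ and $g_0$ satisfy R($\beta$) and R($\beta_x$), respectively, where $\beta,\beta_x>1$, and let $q\ge\beta+\beta_x$. Let $g$ be the density proportional to $g_0(x)\{1+\eta_h\cos(2\pi x/h)\}$, where $0\le\eta_h\to0$ as $h\downarrow0$.*

**(i):** *For small $h$, the functions*
$$\varphi_f(u)e^{\mathrm iG(hu)}\quad\text{and}\quad\varphi_g(u)e^{-\mathrm iG(hu)}$$
*are characteristic functions of densities $f_h$ and $g_h$. These have the same first $2q$ moments as $f$ and $g$, respectively, and $f_h/f\to1$ and $g_h/g\to1$ uniformly on $\mathbb R$.*

**(ii):** *Let $P_h$ and $Q_h$ be the distributions of the $J$ measurements when $(f_X,f_\epsilon)$ equals $(g,f)$ and $(g_h,f_h)$, respectively. If $\beta\wedge\beta_x>3/2$, or if $J=2$ and $\beta_x\ge\beta+1$, then*
$$\chi^2(Q_h,P_h)\lesssim h^{2\beta+2(\beta\wedge\beta_x)+1}.$$

**Remark 3.** The two models give exactly the same distribution to each measurement and to each difference of two measurements. All our lower bounds are deduced from Lemma 1. When $\beta>3/2$, they therefore remain valid for any fixed number of measurements.

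## 3. Applications

### 3.1. Adaptive convergence rates

We now estimate $f_X$ on a compact interval $\mathcal T$ containing the origin in its interior.

**Assumption S.** *For some $0<s<\beta$ and all $t\ge1$, $\int_{|u|\ge t}|\varphi_X(u)|du\le Bt^{-s}$.*

A bound $|\varphi_X(u)|\lesssim\langle u\rangle^{-\beta_x}$, as in KO, gives this tail condition with $s=\beta_x-1$. No lower bound on $|\varphi_X|$ is imposed.

Let $\mathcal P$ be the class of models satisfying Assumptions M, OS and S. Let $\mathcal P_{\rm sym}$ be the subclass with symmetric errors, and $\mathcal P^\circ\subset\mathcal P_{\rm sym}$ the subclass with $f_\epsilon=f^\circ$. For a class $\mathcal Q$, define the risk
$$\mathcal R(\hat f,\mathcal Q)=\sup_{\mathcal Q}E\Big[\sup_{t\in\mathcal T}|\hat f(t)-f_X(t)|\Big].$$
The two relevant rates are
$$r_n=n^{-\frac s{4\beta+1}},\qquad r_n^{\rm sym}=\Big(\frac{\log n}n\Big)^{\frac s{2s+2\beta+1}}+n^{-\frac s{4\beta}}.$$
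Since $s<\beta$, the ratio $r_n/r_n^{\rm sym}$ grows polynomially.

Let $\hat m(u)$ be the square root of the projection of $\hat M(u)$ onto $[B^{-2}\langle u\rangle^{-2\beta},B^2\langle u\rangle^{-2\beta}]$. Let $\hat\varphi_Y$ be the empirical characteristic function of $\{Y_{1,j}\}_{j=3N+1}^{4N}$, and let $H=(n/\log n)^{1/(2s+2\beta+1)}$. For an odd phase estimator $\tilde\theta$, set
$$\hat f[\tilde\theta](t)=\frac1{2\pi}\int_{-H}^He^{-\mathrm iut}\frac{\hat\varphi_Y(u)}{\hat m(u)}e^{-\mathrm i\tilde\theta(u)}du. \tag{4}$$
The choice $\tilde\theta=0$ gives an estimator of the Delaigle–Hall–Meister type. We instead test for symmetry at each frequency. For $u\ge0$, define
$$\hat\sigma^2(u)=\frac1{N^2}\sum_{j=1}^NR_j^2W_j(u)^2,\qquad
\tilde\theta_\lambda(u)=\hat\theta(u)\,\mathbb I\{u\le\hat U,\ |\hat\theta(u)|>\lambda\hat\sigma(u)\},$$
and extend $\tilde\theta_\lambda$ as an odd function.

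**Theorem 4.** *[Price of adaptation] Under Assumptions M, OS and S, the following hold uniformly over $1\le A\le r_n/r_n^{\rm sym}$.*

**(i):** *For $\lambda=2\sqrt{\log eA}$, the estimator $\hat f=\hat f[\tilde\theta_\lambda]$ satisfies*
$$\mathcal R(\hat f,\mathcal P_{\rm sym})\lesssim r_n/A,\qquad\mathcal R(\hat f,\mathcal P)\lesssim r_n(\log eA)^{\frac s{4\beta+1}}.$$

**(ii):** *Every estimator satisfies $\mathcal R(\hat f,\mathcal P)\gtrsim r_n$. For each $C_0$ there is $c>0$ such that*
$$\mathcal R(\hat f,\mathcal P^\circ)\le C_0r_n/A\quad\Longrightarrow\quad\mathcal R(\hat f,\mathcal P)\ge c\,r_n(\log eA)^{\frac s{4\beta+1}}.$$

**Remark 4.** Taking $A=r_n/r_n^{\rm sym}$ gives the rate $r_n^{\rm sym}$ at symmetric errors and $(\log n/n)^{s/(4\beta+1)}$ in general. By part (ii), the logarithm cannot be avoided. The estimator uses $s$, $\beta$ and $B$.

For $s\ge\beta-1/2$, $r_n^{\rm sym}$ is the usual uniform rate for a known error density (cf. Lounici and Nickl, 2011). We use $r_n^{\rm sym}$ as an attainable benchmark and do not claim that it is minimax over $\mathcal P_{\rm sym}$. For $s\ge\beta$, the known-error rate is attained without symmetry (see Section A.5), which is why we restrict attention to $s<\beta$.

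### 3.2. Confidence bands for density functions

A band $\hat{\mathcal C}$ is a family of random intervals $\hat{\mathcal C}(t)$, $t\in\mathcal T$. Its width $|\hat{\mathcal C}|$ is the supremum of their lengths. It is *valid over $\mathcal Q$* if it contains $f_X$ on $\mathcal T$ with probability at least $1-\tau$ in every model of $\mathcal Q$.

By Theorem 4 and Markov's inequality, there is a band of width $O(r_n)$ valid over $\mathcal P$, and one of width $O(r_n^{\rm sym})$ valid over $\mathcal P_{\rm sym}$. These bands use the class constants and serve only to establish rates. The next theorem shows that the data cannot choose between them. Let $\mathcal P(\rho)$ consist of the models in $\mathcal P$ with $\mathcal A=0$ or $\mathcal A\ge\rho$.

**Theorem 5.** *[Bands do not adapt] Suppose Assumptions M, OS and S hold, and fix $\tau\in(0,1/2)$ and $\alpha,\delta\in(0,1)$.*

**(i):** *There is $c>0$ such that every band valid over $\mathcal P$, or merely over $\mathcal P(c\rho_n)$, satisfies*
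$$\sup_{\mathcal P^\circ}\Pr\{|\hat{\mathcal C}|\ge cr_n\}\ge1-2\tau-\delta.$$

**(ii):** *Take any test of asymptotic level $\alpha$ uniformly over $\mathcal P^\circ$, and any band $\hat{\mathcal C}_0$ whose endpoints are within $o_p(r_n)$ of $f_X$, uniformly over $\mathcal T$ and $\mathcal P^\circ$. If $\hat{\mathcal C}=\hat{\mathcal C}_0$ whenever the test accepts, then*
$$\limsup_{n\to\infty}\ \inf_{\mathcal P}\Pr\{f_X(t)\in\hat{\mathcal C}(t)\text{ for all }t\in\mathcal T\}\le\alpha,$$
*whatever is reported after a rejection.*

**(iii):** *For large enough $C$, there is a band valid over $\mathcal P(C\rho_n)$ whose width is always $O(r_n)$, and is $O(r_n^{\rm sym})$ with probability at least $1-\alpha$ in every model of $\mathcal P_{\rm sym}$.*

**Remark 5.** By (i) and (iii), switching to the shorter band is justified precisely when one rules out, a priori, nonzero asymmetry below a multiple of $\rho_n$. Part (ii) also covers pretests of any other restriction that $f^\circ$ satisfies, such as membership of the Laplace family.

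In Theorem 5 the unfavorable latent density changes with $n$. The obstruction also occurs at fixed, familiar distributions.

**Theorem 6.** *[Fixed distributions] Let $P$ be a model with $f_\epsilon=f^\circ$ and $f_X$ satisfying R($\beta_x$), where $\beta,\beta_x>3/2$. Suppose that $u^{\beta_x}e^{-\mathrm iut_0}\varphi_X(u)$ has a nonzero limit as $u\to\infty$, for some $t_0$ in the interior of $\mathcal T$. For every $\delta>0$, there are $c>0$ and models $Q_n$, obtained from $P$ as in Lemma 1 with $\eta_h=0$ and $h\to0$, such that every band valid over $\{P,Q_n\}$ satisfies*
$$\Pr\nolimits_P\Big\{|\hat{\mathcal C}|\ge c\,n^{-\frac{\beta_x-1}{2\beta+2(\beta\wedge\beta_x)+1}}\Big\}\ge1-2\tau-\delta.$$

**Remark 6.** For $\beta_x\le\beta$, this is the exponent that KO obtain for the Li–Vuong estimator in their Corollary 1 (i). For $\beta\le\beta_x<\beta+1$, the bound is $r_n$ with $s=\beta_x-1$, so it is attained. For example, let both $X$ and $\epsilon$ be Laplace. Assuming symmetry permits width $O(n^{-1/8})$, while the best width at this very model without that assumption has order $n^{-1/9}$.

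### 3.3. A substitute for symmetry

Symmetry helps because it supplies the phase at frequencies where the phase cannot be estimated accurately. A weaker restriction does the same.

**Assumption A.** *For some unknown $a_0,a_1\in\mathbb R$ and all $u\ge1$, $|\theta(u)-a_0-a_1u|\le Bu^{-1/2}$.*

Let $\mathcal P_{\rm aff}\supset\mathcal P_{\rm sym}$ be the corresponding subclass of $\mathcal P$. A centered gamma error with shape $\beta$ and unit scale has
$$\theta(u)=\beta(\arctan u-u)=\beta\pi/2-\beta u+O(u^{-1}),$$
so it satisfies Assumption A for large enough $B$. So do centered sums and differences of independent gamma variables, including asymmetric Laplace errors.

Let $U_*=n^{1/(4\beta+2)}$. Define an odd function $\bar\theta$ by $\bar\theta=\hat\theta$ on $[0,U_*]$ and
$$\bar\theta(u)=\hat\theta(U_*)+\frac{2(u-U_*)}{U_*}\{\hat\theta(U_*)-\hat\theta(U_*/2)\}\qquad\text{for }u>U_*.$$
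If $\hat U<U_*$, set $\bar\theta=0$ instead.

**Theorem 7.** *Under Assumptions M, OS, S and A, $\mathcal R(\hat f[\bar\theta],\mathcal P_{\rm aff})\lesssim r_n^{\rm sym}$. Consequently, there is a band of width $O(r_n^{\rm sym})$ valid over $\mathcal P_{\rm aff}$.*

The rate $r_n^{\rm sym}$ is therefore available at skewed errors for which our test rejects with probability tending to one. Like symmetry, Assumption A has to be imposed in advance, since Theorem 5 (ii) applies to it as well.

## Appendix A. Proofs

**Notation.** For $u\ge0$, let
$$V(u)=\int_0^uM^{-2},\qquad\Lambda(u)=1+\sup_{[0,u]}|\theta'|,\qquad K(u)=\int_0^uM\theta^2.$$
Define
$$U_-=\inf\{u:M(u)\le2t_N\text{ or }V(u)\ge N/4\},\qquad U_+=\inf\{u:M(u)\le t_N/2\text{ or }V(u)\ge4N\},$$
and $I_n=N^{-1}\int_0^{U_+}MV$. Since $V(u)\ge u$, we have $U_+\le4N$. Let $\Omega$ be the event that $\sup_{[0,4N]}|\hat M-M|\le t_N/4$.

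For product measures we use two consequences of the Cauchy–Schwarz inequality. For any event $F$,
$$|Q^n(F)-P^n(F)|^2\le e^{n\chi^2(Q,P)}-1,\qquad Q^n(F)^2\le e^{n\chi^2(Q,P)}P^n(F). \tag{5}$$

### A.1. An auxiliary lemma

**Lemma 2.** *Under Assumption M, the following hold with constants depending only on $B$.*

**(i):** *$\Pr(\Omega^c)\lesssim1/n$. On $\Omega$, we have $U_-\le\hat U\le U_+$, and $1/2\le\hat M/M\le3/2$ on $[0,U_+]$.*

**(ii):** *For $0\le u\le U_+$,*
$$E[\hat\sigma^2(u)\mathbb I_\Omega]\lesssim V(u)/n,\qquad E[\{\hat\theta(u)-\theta(u)\}^2\mathbb I_\Omega]\lesssim\Lambda(u)^2V(u)/n.$$

**(iii):** *For $U\le U_-$ with $K(U)>0$,*
$$\Pr\{\hat p>\alpha\}\lesssim\frac1n+\frac{\Lambda(U)^2I_n}{\alpha K(U)}.$$

*Proof of (i).* By Markov's inequality for the average of the $|D_j|$, the function $\hat M-M$ is $N$-Lipschitz outside an event of probability $O(1/N)$. Take a grid of mesh $N^{-2}$ in $[0,4N]$. By Hoeffding's inequality, $|\hat M-M|$ exceeds $t_N/8$ somewhere on the grid with probability $O(N^3e^{-(\log N)^2/128})$. This proves the first claim.

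On $[0,U_+]$ we have $M\ge t_N/2$, which gives the bounds on $\hat M/M$. For $u<U_-$, it follows that $\hat M(u)>t_N$ and $\int_0^u\hat M^{-2}\le4V(u)<N$. At $u=U_+$, either $\hat M(u)\le3t_N/4$ or $\int_0^u\hat M^{-2}\ge16N/9$. Hence $U_-\le\hat U\le U_+$.

*Proof of (ii).* For a real $k\in L_2[0,u]$, let $w(x)=\int_0^uk(v)\cos(vx)dv$. Plancherel's identity gives $\int w^2=\pi\int_0^uk^2$. Conditioning on one error and using the bounded density of the other, we obtain
$$E[(1+\epsilon_1^2+\epsilon_2^2)w(D)^2]\lesssim\int_0^uk^2. \tag{6}$$

Condition on the third quarter of the sample, which determines $\hat M$ and $\Omega$. On $\Omega$, (6) with $k=1/\hat M$ and the second moment bounds show that the conditional mean of $R_j^2W_j(u)^2$ is $O(V(u))$. This gives the bound on $\hat\sigma^2$, and the same bound on the conditional variance of $\hat\theta(u)$.

Let $\Delta=(\hat M-M)/M$. By (3), the conditional bias of $\hat\theta(u)$ is
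$$\int_0^u\theta'\Big(\frac M{\hat M}-1\Big)=-\int_0^u\theta'\Delta+\int_0^u\theta'\frac{\Delta^2}{1+\Delta}.$$
The first term is a centered average. By (6) with $k=\theta'/M$, its second moment is $O(\Lambda^2V/n)$. On $\Omega$, the second term is at most $2\Lambda\int_0^u\Delta^2$ in absolute value. Since $E[\Delta(v)^4]\lesssim n^{-2}M(v)^{-4}$, Minkowski's inequality bounds its second moment by $O(\Lambda^2V^2/n^2)$. As $V(u)\le4N$, the claim follows.

*Proof of (iii).* The average of $T(\xi)$ over all sign vectors is $\bar T=\int_0^{\hat U}\hat M\hat\sigma^2$. Thus $\hat p\le\bar T/T$ whenever $T>0$. Let $L=\int_0^UM(\hat\theta-\theta)^2$. On $\Omega$,
$$T\ge\frac12\int_0^UM\hat\theta^2\ge\frac{K(U)}4-\frac L2.$$
So on $\Omega$, the event $\hat p>\alpha$ implies $L\ge K(U)/4$ or $\bar T\ge\alpha K(U)/8$. By (i) and (ii), $E[L\mathbb I_\Omega]\lesssim\Lambda(U)^2I_n$ and $E[\bar T\mathbb I_\Omega]\lesssim I_n$. Markov's inequality completes the proof. ∎

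### A.2. Proof of Theorem 1

*Proof of (i).* In pair $j$, exchange the two latent values and replace each of the four errors $\epsilon$ by $2c-\epsilon$. This preserves their joint distribution and changes the sign of $(R_j,D_j,D_{N+j})$. The pairs are independent of each other and of the remaining observations. Hence the distribution of
$$Z=\big((R_j)_{j\le N},(|D_j|)_{j\le n}\big)$$
is invariant under every change of signs $Z\mapsto\xi Z$ of the $R_j$.

The cosine is even, so $T$ is a function of $Z$, and $T(\xi)$ is its value at $\xi Z$. For every $Z$, at most $\alpha2^N$ sign vectors satisfy $\hat p(\xi Z)\le\alpha$. Taking expectations and using invariance proves (i). This last step is the usual argument for randomization tests (Lehmann and Romano, 2005, Section 15.2).

*Proof of (ii).* Fix $U$ with $K(U)>0$. Then $\Lambda(U)<\infty$, and $U\le U_-$ for large $n$. The function $M$ is integrable because $f_\epsilon$ is bounded. Since $V/N\le4$ on $[0,U_+]$, dominated convergence gives $I_n\to0$. Now apply Lemma 2 (iii). ∎

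### A.3. Proof of Lemma 1

*Proof of (i).* The function $G(x)-x/2$ is an odd real trigonometric polynomial. Therefore
$$e^{\mathrm iG(x)}=\sum_{k\in\mathbb Z}\mu_ke^{\mathrm i(k+1/2)x},$$
where the $\mu_k$ are real, sum to one, and decay faster than any exponential. The functions
$$f_h(x)=\sum_k\mu_kf\big(x-(k+\tfrac12)h\big),\qquad g_h(x)=\sum_k\mu_kg\big(x+(k+\tfrac12)h\big)$$
have the required Fourier transforms and integrate to one.

The modulus of continuity $\omega$ of $\log f$ satisfies $\omega(0+)=0$ and $\omega(y)\lesssim1+y$. By dominated convergence,
$$\sup_x|f_h(x)/f(x)-1|\le\sum_k|\mu_k|\big(e^{\omega(|k+1/2|h)}-1\big)\to0.$$
The same argument applies to $g$, using the modulus of continuity of $\log g_0$ plus $\log\{(1+\eta_h)/(1-\eta_h)\}$. In particular, $f_h$ and $g_h$ are positive for small $h$. The moments agree because $G(x)=O(|x|^{2q+1})$ at zero.

*Proof of (ii).* **Step 1:** Reduction to Fourier integrals.

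Let $\kappa$ and $\kappa_x$ be the constants in Condition R for $f$ and $g_0$. The density $p(y)=\int g(x)\prod_{k=1}^Jf(y_k-x)dx$ of $P_h$ satisfies $p(y)\gtrsim e^{-2\Gamma(y)}$, where
$$\Gamma(y)=\min_x\Big\{\kappa_x|x|+\kappa\sum_k|y_k-x|\Big\}.$$
To see this, integrate over a unit interval around a minimizer. By linear programming duality, $\Gamma(y)$ is the maximum of $\zeta\cdot y$ over the polytope
$$\Big\{\zeta\in\mathbb R^J:\max_k|\zeta_k|\le\kappa,\ \Big|\sum_k\zeta_k\Big|\le\kappa_x\Big\}.$$
Thus $1/p(y)\lesssim\sum_\zeta e^{2\zeta\cdot y}$, where the sum is over the finitely many vertices.

For a vertex $\zeta$ and $u\in\mathbb R^J$, put $z=u-\mathrm i\zeta$ and $z_0=-\sum_{k=1}^Jz_k$. At $z$, the characteristic functions of $P_h$ and $Q_h$ are $\psi(z)$ and $\psi(z)e^{\mathrm i\Theta(z)}$, where
$$\psi(z)=\varphi_g(-z_0)\prod_{k=1}^J\varphi_f(z_k),\qquad\Theta(z)=\sum_{k=0}^JG(hz_k).$$
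The linear parts of $G$ cancel in $\Theta$, so $\Theta$ is bounded uniformly in $u$ and $h\le1$. Plancherel's identity now gives
$$\chi^2(Q_h,P_h)\lesssim\sum_\zeta\int_{\mathbb R^J}|\psi(z)|^2|\Theta(z)|^2du. \tag{7}$$

The definition of $g$ implies $|\varphi_g(-z_0)|^2\lesssim\sum_{l=-1}^1\langle z_0+2\pi l/h\rangle^{-2\beta_x}$. Fix $\zeta$ and $l$. Put $v_0=\operatorname{Re}z_0+2\pi l/h$ and $b_0=\beta_x$, and for $k\ge1$ put $v_k=u_k$ and $b_k=\beta$. It suffices to bound
$$\int|\Theta(z)|^2\prod_{k=0}^J\langle v_k\rangle^{-2b_k}\,du. \tag{8}$$

**Step 2:** Cancellation in $\Theta$.

Let $d(v)=1\wedge h\langle v\rangle$. Each $hz_k$ is within $O(d(v_k))$ of $2\pi\mathbb Z$. Consider the region in which $|v_i|$ is the largest and $|v_j|$ the second largest of $|v_0|,\dots,|v_J|$.

For each $k\ne i$, choose $w_k\in hz_k+2\pi\mathbb Z$ with $|w_k|\lesssim d(v_k)$. Since $G$ is odd, $G(x+2\pi)=G(x)+\pi$, and $\sum_{k=0}^Jz_k=0$, we have
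$$\Theta=G(w_j)-G\Big(w_j+\sum_{k\ne i,j}w_k\Big)+\sum_{k\ne i,j}G(w_k).$$
On bounded subsets of $\mathbb C$, $|G'(w)|\lesssim|w|^{2q}$. Consequently,
$$|\Theta|^2\lesssim d(v_j)^{4q}\sum_{k\ne i,j}d(v_k)^2. \tag{9}$$

**Step 3:** Integration.

On this region, use $(v_k)_{k\ne i}$ as coordinates. The Jacobian has absolute value one, and $\langle v_i\rangle^{-2b_i}\le\langle v_j\rangle^{-2b_i}$. By (9), the contribution of the region to (8) is at most a constant times
$$\int d(v)^{4q}\langle v\rangle^{-2b_i-2b_j}dv\ \times\sum_{k\ne i,j}\int d(v)^2\langle v\rangle^{-2b_k}dv.$$
The first integral is $O(h^{2b_i+2b_j-1})$, because $4q>2b_i+2b_j-1$. Each integral in the sum is $O(1)$, and is $O(h^2)$ if $b_k>3/2$. Since $b_i+b_j\ge\beta+(\beta\wedge\beta_x)$, this proves the claim when $\beta\wedge\beta_x>3/2$.

Finally, let $J=2$ and $\beta_x\ge\beta+1$. If $\{i,j\}=\{1,2\}$, the remaining exponent is $\beta_x>2$, and the contribution is $O(h^{4\beta+1})$. Otherwise it is $O(h^{2\beta+2\beta_x-1})=O(h^{4\beta+1})$. ∎

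### A.4. Proofs of Theorem 2 (i), (ii) and Theorem 3

*Proof of Theorem 2 (i).* Under Assumption OS, $V(u)\sim u\langle u\rangle^{4\beta}$. Up to frequencies of order $n^{1/(4\beta+1)}$, the ratio $M/t_N$ diverges uniformly. Hence
$$U_-\sim U_+\sim n^{\frac1{4\beta+1}},\qquad I_n\lesssim\rho_n^2,\qquad\int_{U_-}^\infty M\lesssim\rho_n^2. \tag{10}$$
By (2),
$$K(U_-)\ge\frac\pi4\mathcal A^2-\int_{U_-}^\infty M. \tag{11}$$
If $\mathcal A\ge C\rho_n$ with $C$ large, the right side is at least $\mathcal A^2/2$. Lemma 2 (iii) then bounds the acceptance probability by a constant times $n^{-1}+(\alpha C^2)^{-1}$.

*Proof of Theorem 2 (ii).* Apply Lemma 1 with $f=f^\circ$, $\eta_h=0$, $\beta_x=\beta+1$ and
$$\varphi_{g_0}(u)=(1+u^2)^{-(\beta+1)/2}. \tag{12}$$
The alternative has the same moduli and first two moments as the null model, and its error phase $G(hu)$ has derivative $O(h)$. Thus both models satisfy Assumptions M and OS.

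Since $G(\pi)=\pi/2$, restricting (2) to the frequencies with $hu$ near $\pi$ shows that the alternative has
$$\mathcal A\gtrsim h^{\beta-1/2}. \tag{13}$$
Take $h=c'n^{-1/(4\beta+1)}$ with $c'$ small. By Lemma 1 and (5), the probabilities of rejection in the two models differ by at most $\delta$. ∎

*Proof of Theorem 3.* In this proof, $\ell_n$ denotes a fixed power of $\log n$, which may change between occurrences. Assumption SS implies $U_++\Lambda(U_+)\lesssim\ell_n$. It also implies $\langle v\rangle^2M(v)\lesssim\langle u\rangle^2M(u)$ for $v\ge u\ge0$. Therefore
$$V(u)\lesssim uM(u)^{-2},\qquad\int_u^\infty M\lesssim\langle u\rangle M(u).$$
It follows that $I_n\lesssim U_+^2/(Nt_N)\lesssim n^{-1/2}\ell_n$. Either of the two conditions defining $U_-$ gives $M(U_-)\lesssim n^{-1/2}\ell_n$, so that $\int_{U_-}^\infty M\lesssim n^{-1/2}\ell_n$. The conclusion follows from (11) and Lemma 2 (iii). ∎

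### A.5. Proofs of Theorem 4 and Theorem 2 (iii)

*Proof of Theorem 4 (i).* **Step 1:** A risk bound for (4).

Summing over dyadic intervals, Assumption S gives, for fixed $k>s$ and all $U\ge1$,
$$\int|\varphi_X(u)|\{1\wedge(\langle u\rangle/U)^k\}du\lesssim U^{-s}. \tag{14}$$

Let $\tilde\theta$ be any odd phase estimator based on the first $3N$ observations, and condition on them. The contribution of $\hat\varphi_Y-E\hat\varphi_Y$ to (4) is a centered average of the variables $k_n(Y_{1,j}-t)$, where
$$k_n(y)=\frac1{2\pi}\int_{-H}^H\frac{e^{\mathrm iuy-\mathrm i\tilde\theta(u)}}{\hat m(u)}du.$$
We have $\|k_n\|_2^2\lesssim H^{2\beta+1}$, $\|k_n\|_\infty\lesssim H^{\beta+1}$ and $\|k_n'\|_\infty\lesssim H^{\beta+2}$. The density of $Y_1$ is at most $B$. Bernstein's inequality on a grid of mesh $n^{-2}$ therefore bounds the expected supremum of this contribution over $\mathcal T$ by a constant times
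$$\sqrt{\frac{H^{2\beta+1}\log n}n}+\frac{H^{\beta+1}\log n}n+\frac{H^{\beta+2}}{n^2}\lesssim H^{-s}.$$

The frequencies $|u|>H$ contribute $O(H^{-s})$. The remaining error is at most
$$\int_{-H}^H|\varphi_X|\Big\{\big|\sqrt M/\hat m-1\big|+2\wedge|\tilde\theta-\theta|\Big\}.$$
The projection defining $\hat m$ gives
$$E\big|\sqrt{M(u)}/\hat m(u)-1\big|^2\lesssim1\wedge n^{-1}\langle u\rangle^{4\beta}. \tag{15}$$
Applying (14) with $k=2\beta$ and $U=n^{1/(4\beta)}$, we conclude that
$$E\sup_{\mathcal T}|\hat f[\tilde\theta]-f_X|\lesssim r_n^{\rm sym}+\int_0^H|\varphi_X(u)|\,E[2\wedge|\tilde\theta(u)-\theta(u)|]\,du. \tag{16}$$

**Step 2:** General errors.

Let $\nu(u)=n^{-1/2}\langle u\rangle^{2\beta+1/2}$. For $u\le U_-$, on $\Omega$ we have $|\tilde\theta_\lambda-\theta|\le|\hat\theta-\theta|+\lambda\hat\sigma$. For $u>U_-$, we have $\nu(u)\gtrsim1$ by (10). Lemma 2 thus yields, for all $u,\lambda\ge0$,
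$$E[(2\wedge|\tilde\theta_\lambda(u)-\theta(u)|)^2]\lesssim1\wedge(1+\lambda)^2\nu(u)^2. \tag{17}$$
By (14) with $k=2\beta+1/2$, the integral in (16) is $O(r_n(1+\lambda)^{2s/(4\beta+1)})$. This proves the bound over $\mathcal P$.

If instead $s\ge\beta$, then $\nu(u)\le n^{-1/2}\langle u\rangle^{s+\beta+1/2}$. For fixed $\lambda$, the modulus and phase errors together then contribute $O(n^{-1/2}H^{\beta+1/2})=O(H^{-s})$, as asserted in Remark 4.

**Step 3:** Symmetric errors.

Here $\theta=0$. By Section A.2, given all $|R_j|$ and $|D_j|$, the nonzero $R_j$ have independent fair signs. Hoeffding's inequality gives $\Pr\{\tilde\theta_\lambda(u)\ne0\}\le2e^{-\lambda^2/2}$. Since $|\tilde\theta_\lambda|\le|\tilde\theta_0|$, the Cauchy–Schwarz inequality and (17) with $\lambda=0$ give
$$E[2\wedge|\tilde\theta_\lambda(u)|]\lesssim e^{-\lambda^2/4}\{1\wedge\nu(u)\}.$$
By (14) and (16), the risk is $O(r_n^{\rm sym}+r_n/A)=O(r_n/A)$.

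*Proof of Theorem 4 (ii).* **Step 1:** Two models.

Apply Lemma 1 with $f=f^\circ$, $g_0$ as in (12), and $\eta_h=h^s$. Then
$$\varphi_g(u)=\frac{\varphi_{g_0}(u)+\frac{h^s}2\{\varphi_{g_0}(u-2\pi/h)+\varphi_{g_0}(u+2\pi/h)\}}{1+h^s\varphi_{g_0}(2\pi/h)}.$$
The shifted terms have total integral $O(h^s)$, which is $O(t^{-s})$ for $t\le4\pi/h$. For $t>4\pi/h$, their integral over $|u|\ge t$ is $O(t^{-\beta})$. The unshifted term has tail integral $O(t^{-\beta})$ for all $t\ge1$. Hence Assumption S holds, so $P_h\in\mathcal P^\circ$ and $Q_h\in\mathcal P$.

The function $\varphi_g$ is even and positive, and $G(2\pi)=\pi$. Keeping only $|u-2\pi/h|\le1$ in the integral below, and using Lemma 1 (ii), we obtain
$$d_h:=g(0)-g_h(0)=\frac1{2\pi}\int\varphi_g(u)\{1-\cos G(hu)\}du\gtrsim h^s,\qquad\chi^2(Q_h,P_h)\le C_1h^{4\beta+1}. \tag{18}$$

**Step 2:** Risk inequalities.

Let $F=\{|\hat f(0)-g(0)|\ge d_h/2\}$. On $F^c$, we have $|\hat f(0)-g_h(0)|\ge d_h/2$. For $h=c'n^{-1/(4\beta+1)}$ with $c'$ small, (5) gives $P_h^n(F)+Q_h^n(F^c)\ge1/2$. Hence $\mathcal R(\hat f,\mathcal P)\ge d_h/8\gtrsim r_n$. This proves the first claim, and also the second when $A$ is bounded.

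For large $A$, choose $h$ so that $C_1nh^{4\beta+1}=\log eA$. Then $h\to0$ uniformly over the stated range of $A$, and $d_h\gtrsim r_n(\log eA)^{s/(4\beta+1)}$. The assumed risk bound gives $P_h^n(F)\le2C_0r_n/(Ad_h)$. By (5),
$$Q_h^n(F)^2\le2eC_0r_n/d_h\le1/4$$
once $A$ exceeds a constant. The risk at $Q_h$ is therefore at least $d_h/4$. ∎

*Proof of Theorem 2 (iii).* Let $\hat f_\epsilon$ have Fourier transform $\hat me^{\mathrm i\tilde\theta_0}$. The bounds (15) and (17) do not use Assumption S. Together with Plancherel's identity, they give
$$E\|\hat f_\epsilon-f_\epsilon\|_2^2\lesssim\int_0^\infty\langle u\rangle^{-2\beta}\{1\wedge\nu(u)^2\}du\lesssim\rho_n^2.$$
For the two models in the proof of Theorem 2 (ii), symmetry of $f^\circ$ and (13) give $\|f_h-f^\circ\|_2\ge\mathcal A/2\gtrsim\rho_n$. The two-point argument at the start of Step 2 above yields the lower bound. ∎

### A.6. Proofs of Theorems 5 and 6

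*Proof of Theorem 5.* Take the models in (18) with $h=c'n^{-1/(4\beta+1)}$. By (5), we can choose $c'$ so that $P_h^n$ and $Q_h^n$ differ by at most $\delta$ on every event. By (13) and (18), there is $c>0$ with $Q_h\in\mathcal P(c\rho_n)$ and $d_h\ge cr_n$.

For (i), validity at both models implies
$$P_h^n\{g(0)\in\hat{\mathcal C}(0)\text{ and }g_h(0)\in\hat{\mathcal C}(0)\}\ge1-2\tau-\delta.$$
On this event, $|\hat{\mathcal C}|\ge d_h$.

For (ii), the coverage probability at $Q_h$ is at most
$$\delta+P_h^n\{\text{the test rejects}\}+P_h^n\{g_h(0)\in\hat{\mathcal C}_0(0)\}\le\delta+\alpha+o(1).$$
Since $\delta$ is arbitrary, the claim follows.

For (iii), construct the two bands described before Theorem 5, each with error probability $\tau/2$. Report the shorter one if $\hat p>\alpha$ and the longer one otherwise. On $\mathcal P_{\rm sym}$, both bands contain $f_X$ with probability at least $1-\tau$, and Theorem 1 gives the claim about the width. If $\mathcal A\ge C\rho_n$ with $C$ large, Theorem 2 (i) bounds the acceptance probability by $\tau/2$. The coverage probability is then again at least $1-\tau$. ∎

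*Proof of Theorem 6.* Apply Lemma 1 with $f=f^\circ$, $g_0=f_X$ and $\eta_h=0$. Let $c_X\ne0$ be the assumed limit. Fourier inversion, the substitution $v=hu$, and dominated convergence give, for each $y$,
$$h^{1-\beta_x}(g_h-f_X)(t_0+hy)\to\frac1\pi\operatorname{Re}\int_0^\infty e^{-\mathrm ivy}c_Xv^{-\beta_x}\{e^{-\mathrm iG(v)}-1\}dv.$$
A multiple of $v^{-\beta_x}(1\wedge v^{2q+1})$ serves as the dominating function.

The limit is the inverse Fourier transform of a nonzero integrable function, so it is nonzero at some $y$. At the point $t_0+hy$, which lies in $\mathcal T$ for small $h$, the two latent densities thus differ by at least a multiple of $h^{\beta_x-1}$. Take $h=c'n^{-1/(2\beta+2(\beta\wedge\beta_x)+1)}$ with $c'$ small, and repeat the proof of Theorem 5 (i) at this point. ∎

### A.7. Proof of Theorem 7

By (10), $U_*\le U_-$ for large $n$. Since $n^{-1/2}=U_*^{-2\beta-1}$, Lemma 2 gives, for $0\le u\le U_*$,
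$$E[2\wedge|\bar\theta(u)-\theta(u)|]\lesssim\nu(u)=U_*^{-1/2}(\langle u\rangle/U_*)^{2\beta+1/2}.$$
By (14), these frequencies contribute $O(U_*^{-s-1/2})$ to the integral in (16).

Linear extrapolation reproduces affine functions. By Assumption A, for $u>U_*$ we therefore have, on $\Omega$,
$$|\bar\theta(u)-\theta(u)|\lesssim\frac u{U_*}\Big\{|(\hat\theta-\theta)(U_*)|+|(\hat\theta-\theta)(U_*/2)|+U_*^{-1/2}\Big\}.$$
Let $a=s/\beta$. Then $a<1$ because $s<\beta$, and $a<s$ because $\beta>1$. Lemma 2 gives
$$E[2\wedge|\bar\theta(u)-\theta(u)|]\lesssim1\wedge uU_*^{-3/2}\le(uU_*^{-3/2})^a.$$
By Assumption S, $\int_{U_*}^\infty|\varphi_X(u)|u^adu\lesssim U_*^{a-s}$. The whole integral in (16) is thus at most a constant times
$$U_*^{-s-a/2}=n^{-s/(4\beta)}\le r_n^{\rm sym}.$$
This proves the risk bound, and Markov's inequality gives the band. ∎
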